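# A SQUARE-ROOT LAW FOR SIMULATING INEXACT GRADIENT METHODS IN THE PRESENCE OF BYZANTINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fusion center wants to run a given deterministic method that asks for $K$ adaptively chosen gradients, each to accuracy $\tau$. In every iteration, each of $w$ worker nodes returns a fresh unbiased stochastic gradient with noise of norm at most $v$, except for a fixed set of at most $\alpha w$ Byzantine nodes. One accurate gradient costs about $\alpha^2v^2/\tau^2$ iterations however large $w$ is, and robust aggregation pays this price $K$ times. We show that it need only be paid $\sqrt K$ times. If the fusion center may send out $p$ distinct points per iteration, then, up to logarithmic factors,
$$K+\frac{v^2}{\tau^2}\Big(\frac Kw+\alpha^2\sqrt K+\frac{\alpha^2K}{p}\Big)$$
iterations are sufficient for every such method and necessary for gradient descent. The upper bound is dimension-free. It holds for $\alpha<1/2$, and for any fixed $\alpha<1$ if the fusion center can also sample gradients. The lower bound holds for all algorithms, in polynomially large dimension and for at least logarithmic $K$. It applies even if the only goal is to approach the loss that inexact gradient descent is guaranteed to reach on a smooth nonconvex function.

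***Index Terms*—** Byzantines, distributed optimization, inexact gradients, rollback, lower bounds

## 1. INTRODUCTION

In distributed learning, a fusion center (FC) averages the stochastic gradients of many nodes in order to train faster. Some of these nodes may be *Byzantine* and send arbitrary vectors. Bulusu, Khanduri, Sharma and Varshney [1] proposed a filter for this setting and stated that it finds a point with $\|\nabla f(x)\|^2\le\epsilon$ in $\tilde O\big(\frac1{w\epsilon^2}+\frac{\alpha^2}{\epsilon^2}\big)$ iterations, in any dimension.

Such a result protects one guarantee of one method. A user who already has a working training method wants more. For a nonconvex function, an arbitrary stationary point can be far worse than the point that the method would have reached, and one wrong gradient can send the run into another basin. The general remedy is to answer *every* gradient request to accuracy $\tau$. Every guarantee that tolerates errors of size $\tau$ then survives the attack.

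The standard way to do so is to aggregate a minibatch robustly at each step. For $K$ steps this takes $\tilde O\big(K+K\frac{v^2}{\tau^2}(\frac1w+\alpha^2)\big)$ iterations, so nodes beyond the first $1/\alpha^2$ bring no gain. For a single estimate the $\alpha^2$ term is unavoidable [2, 4]. In this paper we determine how this term grows over $K$ adaptive estimates.

Our algorithm develops three features of [1]. There, the iterate is updated *before* the filter is applied, the FC holds a trusted reference gradient, and each node is scored by a running sum of inner products. We let the method run about $\sqrt K$ steps ahead of the filter, and then check these steps in parallel on different nodes. A reference gradient is computed only for a disputed step. The scores are inner products with the errors that were caught, and they limit the number of times the run must be rolled back.

**Related Work:** Alistarh et al. [2] introduced dimension-free filtering for convex functions, together with the vector median that we use. For nonconvex functions, Allen-Zhu et al. [3] obtained the rate of [1] without a trusted gradient. Karimireddy et al. [7] treated noise of bounded variance, with $\alpha$ in place of $\alpha^2$. Shi et al. [8] proved a lower bound of the latter order, but only for methods in which all nodes query the same points and the FC sees only the output of a worst-case robust aggregator. Reductions from Byzantine learning to inexact gradients appear in [5, 6], and they aggregate at each step separately. Kane et al. [9] bound the *sum* of squared errors of a stream of robust mean estimates. A bound on the sum still allows a few steps to be much worse than the rest.

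Several of our tools have earlier sources. Settling only the disputed step of a computation is the idea of refereed delegation [10] and of debate with stochastic oracles [11]. Random validators recompute gradients on shared data in [12], and rewinding after an error goes back to interactive coding [13]. Our weights are a form of multiplicative weights on subsets [15], updated only on mistakes as in [14, 16]. The lower bound uses a sequential version of the mixture argument for Huber contamination [17], and hides a chain of secrets in a smooth function in the spirit of [18]. To our knowledge, the square-root law is new in both directions.

**Contributions:** We prove the following for bounded noise and a fixed set of Byzantines.

- We give a dimension-free algorithm that runs any deterministic $K$-step method with every gradient $\tau$-accurate. With $p$ distinct points per iteration, its Byzantine cost is $\tilde O\big(\frac{\alpha^2v^2}{\tau^2}(\sqrt K+K/p)\big)$. It needs $\alpha<1/2$, or a trusted gradient and any fixed $\alpha<1$ (Theorem 4.1).
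- We prove a lower bound for all algorithms that matches every term up to logarithmic factors, when the dimension is large and $K$ is at least logarithmic (Theorem 4.2).
- We deduce the complexity of matching the loss of gradient descent, run for $\Theta(1/\epsilon)$ steps at accuracy $\Theta(\sqrt\epsilon)$. For this task the Byzantine term is $\tilde\Theta(\alpha^2/\epsilon^2)$ if the FC must broadcast, which is the term in [1]. It is $\tilde\Theta(\alpha^2/\epsilon^{3/2})$ if the FC may address the nodes separately.

### 1.1. Outline and Notations

Section 2 gives the model, and Section 3 the algorithm. Section 4 contains the upper and lower bounds with their proofs. Section 5 concludes.

**Notation:** We write $[N]=\{1,\dots,N\}$ and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural unless marked. The symbol $O(\cdot)$ hides absolute constants, and a tilde also hides logarithmic factors.

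## 2. SYSTEM MODEL

The objective is $f(x)=\mathbb E_{s\sim\mathfrak D}[f_s(x)]$ on $\mathbb R^d$. For all $x$ and $s$ we assume
$$\mathbb E_s[\nabla f_s(x)]=\nabla f(x),\qquad \|\nabla f_s(x)-\nabla f(x)\|\le v,\tag{1}$$
where $v>0$. In iteration $t$, the FC sends a point $x_{i,t}$ to each node $i\in[w]$ and receives
$$\nabla_{i,t}=\begin{cases}\nabla f_s(x_{i,t})\text{ for a fresh independent }s\sim\mathfrak D,& i\in g,\\ \text{an arbitrary vector},& i\notin g.\end{cases}$$
The set $g$ of normal nodes has $|g|\ge(1-\alpha)w$. It is unknown to the FC and is fixed before the run. The Byzantines may collude, know $f$, and see everything that has happened so far, including the current messages.

We say that the FC has a *trusted gradient* if, as in [1], it can also act as a normal node with index $0$. At most $p$ distinct points may be used in one iteration. Thus $p=1$ is the usual broadcast model, and $p=w+1$ imposes no restriction.

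**Problem Formulation:** A *$K$-step method* is a deterministic rule that chooses a query $x_k$ from the earlier answers $y_0,\dots,y_{k-1}$, for $0\le k<K$. A sequence $(x_k,y_k)_{k<K}$ that obeys the rule is a *$\tau$-accurate run* if
$$\|y_k-\nabla f(x_k)\|\le\tau\quad\text{for every }k<K.$$
The FC must output such a run in as few iterations as possible. A randomized method is covered once its seed is fixed, in which case the errors may depend on the seed. Our bounds are expressed through
$$T^*=K+\frac{v^2}{\tau^2}\Big(\frac Kw+\alpha^2\sqrt K+\frac{\alpha^2K}p\Big).\tag{2}$$

We call $f$ *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. By gradient descent (GD) we mean the method $x_{k+1}=x_k-y_k/L$.

## 3. BYZANTINE SIMULATION WITH ROLLBACK

Fix a failure probability $\delta\in(0,1)$. Put $\beta=1-\alpha$, $q=\lfloor\alpha w\rfloor$, and
$$m=\min\{p,w,\lceil\sqrt K\rceil\},\qquad J=\Big\lceil\frac2\beta\log\frac{2K}\delta\Big\rceil,\qquad \ell=\log\frac{12wK(m+J+1)}\delta,$$
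$$B=\Big\lceil\frac{2^{16}\ell v^2}{\beta^2\tau^2}\Big(\frac mw+\alpha^2\Big)\Big\rceil,\qquad b=\Big\lceil\frac Bm\Big\rceil,\qquad r_t=v\sqrt{\frac{2\ell}t}.$$

**Batches:** In a *batch of length $t$*, a set $S$ of nodes evaluates one point for $t$ iterations. Let $z_i$ be the mean of the $t$ vectors of node $i$. The *center* $z_{med}$ is any $z_i$, $i\in S$, that lies within $2r_t$ of more than $|S|/2$ of these means. If there is none, it is arbitrary. Let $\tilde z_i$ be the radial projection of $z_i$ onto the ball of radius $4r_t$ around $z_{med}$. The *estimate* of the batch is $|S|^{-1}\sum_{i\in S}\tilde z_i$.

A *full batch* is a batch with $S=[w]$. When $\alpha\ge1/2$, the FC also takes part in each full batch, and uses its own mean $z_0$ as both the center and the estimate.

**Panels:** Let $w'=\lfloor w/m\rfloor$ if $\alpha<1/4$, and $w'=1$ otherwise. Independently for each $l\in[J]$, the FC permutes the nodes uniformly at random and cuts off $m$ disjoint *panels* $S_{1,l},\dots,S_{m,l}$ of size $w'$. This is done once, at the start.

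**Iterate Update Rule:** Each node has a score $A_i$, initially zero. From a full batch of length $b$, the FC forms the tentative answer
$$y=\frac1{w-q}\sum_{i=1}^w(1-\pi_i)\tilde z_i,\qquad \pi_i=\frac1{1+e^{\lambda-\kappa A_i}},\qquad \kappa=\frac{\beta w\tau}{128\,q\,r_b^2}.\tag{3}$$
Here $\lambda$ is the unique number for which $\sum_i\pi_i=q$. If $q=0$, we set $\pi=0$. Thus (3) softly removes the $q$ nodes with the highest scores.

**Byzantine Filtering Rule:** The batch length $b$ is too short to make every tentative answer accurate. If an answer $y$ later turns out to be far from a reference value $y_{ref}$, the FC takes the stored vectors of the batch that produced $y$ and sets
$$A_i\leftarrow A_i+\xi_i,\qquad \xi_i=\Big\langle\frac{y-y_{ref}}{\|y-y_{ref}\|},\ \tilde z_i-z_{med}\Big\rangle.\tag{4}$$

---
**Algorithm 1** Byzantine simulation with rollback

Draw the panels and mark them all active. Repeat the following *epoch* until $K$ answers have been committed.

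1. Let $m'$ be the smaller of $m$ and the number of answers still missing.
2. *Advance.* For $j=1,\dots,m'$, let $x^j$ be the next query of the method, given the committed answers and $y^1,\dots,y^{j-1}$. Run a full batch of length $b$ at $x^j$, and compute $y^j$ by (3).
3. *Audit.* For $l=1,\dots,J$, and in parallel for all $j\le m'$, panel $S_{j,l}$ runs a batch of length $B$ at $x^j$. It *objects* if it is active and its estimate is more than $3\tau/4$ from $y^j$.
4. If no panel objects, commit $y^1,\dots,y^{m'}$ and end the epoch.
5. *Appeal.* Otherwise, let $j$ be the first index with an objection. Let $y_{ref}$ be the estimate of a full batch of length $B$ at $x^j$. Commit $y^1,\dots,y^{j-1},y_{ref}$, and discard the later steps.
6. If $\|y^j-y_{ref}\|>\tau/2$, apply (4) with $y=y^j$. Otherwise, deactivate the panels that objected to $y^j$.
---

The analysis uses three lemmas. The first is Pinelis' inequality [19, Theorem 3.5].

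**Lemma 3.1.** *Let $X_1,\dots,X_N$ be martingale differences in $\mathbb R^d$ with $\|X_j\|\le M$. For every $\gamma>0$,*
$$\mathbb P\Big[\max_{j\le N}\|X_1+\dots+X_j\|>M\sqrt{2N\gamma}\Big]\le2e^{-\gamma}.$$

Call a batch of length $t$ at $x$ *typical* for a set $U$ of normal nodes if
$$\Big\|\sum_{i\in U}(z_i-\nabla f(x))\Big\|\le r_t\sqrt{|U|}.$$
If $x$ and $U$ are determined before the batch starts, Lemma 3.1 shows that this fails with probability at most $2e^{-\ell}$.

**Lemma 3.2.** *Suppose that a fraction $\gamma<1/2$ of $S$ is Byzantine. Suppose that a batch of length $t$ at $x$ is typical for each normal member of $S$, and for the set of all normal members. Then $\tilde z_i=z_i$ for all normal $i\in S$, and the estimate is within $r_t(|S|^{-1/2}+7\gamma)$ of $\nabla f(x)$.*

*Proof.* Every normal mean qualifies as a center. Every center is within $2r_t$ of some normal mean, and hence within $3r_t$ of $\nabla f(x)$. So the projection moves no normal mean, and every $\tilde z_i$ is within $7r_t$ of $\nabla f(x)$. The errors of the normal members sum to a vector of norm at most $r_t\sqrt{|S|}$. Those of the others sum to a vector of norm at most $7\gamma|S|r_t$. □

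The next lemma bounds the number of score updates. It is deterministic.

**Lemma 3.3.** *Let $q\ge1$ and $\Gamma=\beta w\tau/4$. Suppose there is a set $I$ of $q$ nodes such that every update (4) satisfies*
$$\sum_{i\in I}\xi_i-\sum_{i=1}^w\pi_i\xi_i\ge\Gamma,\tag{5}$$
*where $\pi$ denotes the weights just before the update. Then there are at most $m\ell$ updates.*

*Proof.* Put $R=4r_b$, so that $|\xi_i|\le R$ and $\kappa=\Gamma/(2qR^2)$. The left side of (5) is at most $2qR$. So if any update occurs, then $\kappa R\le1$. Define
$$\Psi(A)=\min_{\lambda\in\mathbb R}\Big\{q\lambda+\sum_{i=1}^w\log\big(1+e^{\kappa A_i-\lambda}\big)\Big\}-\kappa\sum_{i\in I}A_i.$$
The minimizer is the $\lambda$ of (3). Since $\log(1+e^x)\ge\max\{x,0\}$, we have $\Psi\ge0$. Taking $\lambda=\log(w/q)$ gives $\Psi(0)\le q\log(ew)\le q\ell$.

To bound $\Psi(A+\xi)$, keep the old $\lambda$ and use $e^x-1\le x+x^2$ for $|x|\le1$:
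$$\Psi(A+\xi)-\Psi(A)\le\sum_i\log\big(1+\pi_i(e^{\kappa\xi_i}-1)\big)-\kappa\sum_{i\in I}\xi_i\le-\kappa\Gamma+\kappa^2qR^2=-\frac{\Gamma^2}{4qR^2}.$$
As $r_b^2\le2\ell v^2m/B$, the number of updates is at most
$$\frac{4q^2R^2\ell}{\Gamma^2}\le\frac{2^{10}\alpha^2r_b^2\,\ell}{\beta^2\tau^2}\le\frac{2^{11}\alpha^2\ell v^2}{\beta^2\tau^2B}\,m\ell\le m\ell.\qquad\square$$

## 4. CONVERGENCE GUARANTEES

### 4.1. Upper bound

There are about $K/m$ epochs without an objection. We show that the Byzantines can spoil only $\tilde O(m)$ further epochs. The two counts balance at $m=\sqrt K$.

**Theorem 4.1.** *Assume (1). Let $\alpha<1/2$, or let $\alpha<1$ and let the FC have a trusted gradient. For every $K$-step method and every attack, with probability at least $1-\delta$, Algorithm 1 returns a $\tau$-accurate run within*
$$O\big(\ell^3(1-\alpha)^{-4}\,T^*\big)$$
*iterations. It uses at most $p$ distinct points per iteration.*

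*Proof.* An audit uses at most $m\le p$ points per iteration, and a full batch uses one. Fix a set $I$ of exactly $q$ nodes that contains all the Byzantines.

*Good events.* If $\alpha<1/4$, call a panel *good* if at most a fraction $2\alpha$ of it is Byzantine. If $\alpha\ge1/4$, call it good if its only member is normal. A panel is good with probability at least $1/2$ in the first case, by Markov's inequality, and at least $\beta$ in the second. So, except with probability $me^{-\beta J/2}\le\delta/2$, every $j\in[m]$ has a good panel $S_{j,l}$.

We also require each batch to be typical for each normal participant and for one further set. This set is $[w]\setminus I$ in Step 2, the normal part of the panel in Step 3, and $g$ in Step 5. Every epoch commits an answer, so there are at most $K$ epochs. Each involves at most $3w(m+J+1)$ such requirements. By the choice of $\ell$, they all hold except with probability $\delta/2$. Assume both events from now on.

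*Accuracy of the estimates.* The estimates of the good panels and the values $y_{ref}$ have error at most
$$r_B\big(\sqrt{2m/w}+14\alpha\big)\le\Big(\frac{784\,\ell v^2}B\Big(\frac mw+\alpha^2\Big)\Big)^{1/2}\le\frac\tau8.\tag{6}$$
For panels with $\alpha<1/4$, the first expression comes from Lemma 3.2 and $w'\ge w/(2m)$. For $y_{ref}$ with $\alpha<1/2$, it also comes from Lemma 3.2. In the remaining cases $\alpha\ge1/4$, and the estimate is a single normal mean, with error at most $r_B\le4\alpha r_B$.

In Step 2, no normal mean is moved by the projection. This follows from Lemma 3.2 if $\alpha<1/2$, and from $\|z_i-z_0\|\le2r_b$ otherwise. The average $\bar z$ of the means $z_i$, $i\in[w]\setminus I$, has error at most
$$\frac{r_b}{\sqrt{w-q}}\le\Big(\frac{2\ell v^2m}{\beta wB}\Big)^{1/2}\le\frac\tau8.\tag{7}$$

*Correctness.* If a good panel objects to the appealed answer $y^j$, then (6) gives $\|y^j-y_{ref}\|>3\tau/4-\tau/4=\tau/2$. So good panels are never deactivated. Every committed tentative answer has therefore passed a good panel, and has error at most $7\tau/8$. Every committed $y_{ref}$ has error at most $\tau/8$. Each committed query was computed from the committed answers before it. Hence the output is a $\tau$-accurate run.

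*Score updates.* Consider an update for an answer $y$, and let $u=(y-y_{ref})/\|y-y_{ref}\|$. By (6) and (7),
$$\langle u,y-\bar z\rangle\ge\|y-y_{ref}\|-\|y_{ref}-\bar z\|>\tau/4.$$
If $q=0$, then $y=\bar z$, so no update occurs. Otherwise, since $\sum_i\pi_i=|I|$,
$$(w-q)(y-\bar z)=\sum_{i=1}^w(\mathbf 1_{i\in I}-\pi_i)(\tilde z_i-z_{med}).$$
The weights have not changed since $y$ was computed. Taking the inner product with $u$ therefore gives (5). By Lemma 3.3, there are at most $m\ell$ updates.

*Counting.* At most $\lceil K/m\rceil$ epochs have no objection. Every other epoch updates the scores or deactivates one of the $mJ$ panels. Since $m^2\le4K$ and $J\le3\ell/\beta$, the number of epochs is at most
$$\lceil K/m\rceil+m\ell+mJ\le\frac{18\ell K}{\beta m}.$$
Each takes at most $mb+(J+1)B\le m+5\ell B/\beta$ iterations. The product of the two bounds is
$$O\Big(\frac{\ell^3}{\beta^4}\Big(K+\frac{Kv^2}{w\tau^2}+\frac{\alpha^2v^2}{\tau^2}\cdot\frac Km\Big)\Big).$$
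Finally, $K/m\le K/p+K/w+\sqrt K$. □

The proof uses neither smoothness nor the fact that the vectors are gradients. It therefore covers any adaptive sequence of mean estimates with noise as in (1).

### 4.2. Lower bound

Auxiliary notation in this subsection is independent of that in Section 3.

**Theorem 4.2.** *There are absolute constants $c,C>0$ and $C'\ge4C/c$ with the following property. Let $w,p,K\ge1$, $\alpha\in[0,1)$ and $L,\tau,v>0$ satisfy $K\ge C'\log(2wT^*)$. Then there is a finite family of $L$-smooth problems in dimension $O(wT^*)$ that satisfy (1), $\|\nabla f_s\|\le v+C\tau$ and $f(0)-\min f\le K\tau^2/(4L)$, such that:*

*(i) On every problem of the family, every $\tau$-accurate run of GD from $x_0=0$ has $f(x_K)\le\min f+C\tau^2/L$.*

*(ii) Consider any randomized algorithm, with or without a trusted gradient, that uses $T\le cT^*/\log^3(2wT^*)$ iterations. For some problem of the family and some attack, its output satisfies $f(\hat x)\ge\min f+cK\tau^2/L$ with probability at least $3/5$.*

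*In particular, $\tilde\Omega(T^*)$ iterations are needed to produce a $\tau$-accurate run of GD with probability $1/2$.*

We first prove a lower bound for a game on a tree. We then embed the game in a smooth function.

**The Tree Game:** The vertices at level $j\le n$ are the strings $u\in\{\pm1\}^j$. Each non-leaf vertex has a hidden label $\theta_u\in\{\pm1\}$. The *true path* starts at the root, moves from $u$ to $(u,\theta_u)$, and ends at a leaf $u^*$.

In each of $T$ iterations, a player assigns a non-leaf vertex to each of the nodes $0,\dots,w$, using at most $p$ distinct vertices. A normal node assigned to $u$ returns a fresh random sign with mean $\rho\theta_u$, where $\rho\in(0,1]$. Node $0$ is normal, and at most $\alpha w$ other nodes return arbitrary signs. At the end, the player lists at most $Q$ leaves and wins if $u^*$ is among them. We say that a vertex is *below* $r$ if it lies in the subtree rooted at $r$, including $r$ itself.

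**Lemma 4.3.** *Let $Q\ge(w+1)(T+1)$, $k=\lceil\log_2(100Q)\rceil$ and $n\ge2k$. Suppose that one of the following holds:*
$$\text{(a) }T\le\frac n{2k},\qquad\text{(b) }T\le\frac n{40w\rho^2},\qquad\text{(c) }T\le\frac{10^{-9}\alpha^2}{\rho^2k^3}\Big(\sqrt n+\frac np\Big).$$
*Then there is a distribution over labels and attacks against which every player wins with probability at most $1/3$.*

*Proof.* Our distributions do not depend on the player, so we may assume that the player is deterministic. Note that $k\ge8$ and $Q2^{-k}\le0.01$.

*Case (a).* Use uniform labels and no Byzantines. Regard the final list as the queries of iteration $T+1$. For $t\le T+1$, let $r_t$ be the vertex of the true path at level $tk$.

Condition on $r_{t-1}$ and on the first $t-1$ iterations. Suppose that for each $t'<t$, no query of iteration $t'$ was below $r_{t'}$. Then nothing below $r_{t-1}$ has been queried, so the labels there are still uniform. Hence $r_t$ is uniform over $2^k$ vertices, and each query of iteration $t$ is below it with probability at most $2^{-k}$. A union bound shows that the player wins with probability at most $2Q2^{-k}$.

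*Case (b).* Again use uniform labels and no Byzantines. Each answer has Kullback–Leibler divergence at most $\rho^2$ from a fair sign. By the chain rule, the game has divergence at most $2wT\rho^2\le n/20$ from the game in which all answers are fair signs. In the latter game, the player wins with probability at most $Q2^{-n}\le2^{-n/2}$. Data processing gives
$$\mathbb P[\text{win}]\cdot\frac n2\log2\le\frac n{20}+\log2.$$
Since $n\ge16$, this yields $\mathbb P[\text{win}]<1/3$.

*Case (c).* Put $a=\alpha/20$ and $N=\lfloor a^2/(400\rho^2k)\rfloor$. If $N<k$, then $\alpha^2/\rho^2<160000k^2$, and (c) implies (a). So assume $N\ge k$. Then $\rho\le a/20$ and $N\ge\alpha^2/(320000\rho^2k)$. Thus (c) gives $T\le10^{-3}N\max\{\sqrt n,n/p\}/k^2$, and one of the following holds:
$$\text{(c1) }T\le\lfloor\sqrt{n/k}\rfloor\lfloor N/k\rfloor,\qquad\text{(c2) }T\le\frac{N\lfloor n/k\rfloor}{100p}.$$
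Under (c1), split the iterations into $H=\lfloor\sqrt{n/k}\rfloor$ consecutive *phases*, each of at most $R=\lfloor N/k\rfloor$ iterations. Otherwise (c2) holds, and we use $H=1$ phase.

*Step 1: the labels.* Put $G=\lfloor n/(kH)\rfloor$. Split the levels $0,\dots,HkG-1$ into $H$ consecutive *blocks*, and split each block into $k$ windows of $G$ levels. Independently in each window, *mark* one uniformly random level.

Let $\theta^1$ be a uniform labeling, and let $r_0$ be the root. For $h=1,\dots,H$, walk from $r_{h-1}$ through block $h$ by following the labels of $\theta^h$. At each marked level, first replace the label of the current vertex by a fresh fair sign. Call the resulting labeling $\theta^{h+1}$, and call the end of the walk $r_h$.

The true labeling is $\theta=\theta^{H+1}$. Its path passes through every $r_h$. If $\theta^h_u\ne\theta_u$, then $u$ is at a marked level of block $h$ or is below $r_h$.

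*Step 2: an ideal game.* In the *ideal game*, all nodes, including node $0$, answer in phase $h$ with mean $\rho\theta^h_u$. Call a query to $u$ in phase $h$ *false* if $\theta_u^h\ne\theta_u$.

Let $\mathcal F_h$ be generated by $\theta^1$, the marks and fresh signs of the blocks before $h$, and the answers through phase $h$. In the ideal game, the marks and fresh signs of block $h$ are independent of $\mathcal F_h$. Given $\mathcal F_h$ and these marks, $r_h$ is uniform over $2^k$ vertices of one level. So, except with probability $2Q2^{-k}\le0.02$, no query of any phase $h$ is below $r_h$, and no listed leaf is below $r_H$. In that case the player loses. Moreover, node $i$ then receives at most $\sum_hX_{i,h}$ false queries, where $X_{i,h}$ counts its queries in phase $h$ at marked levels of block $h$.

We claim that, except with probability $0.01$,
$$\sum_hX_{i,h}\le N\quad\text{for all }i\in\{0,\dots,w\}.\tag{8}$$
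Under (c1), we have $0\le X_{i,h}\le R$, $\mathbb E[X_{i,h}\mid\mathcal F_h]\le R/G$ and $G\ge H$. Also, $X_{i,h}$ is determined by $\mathcal F_h$ and the marks of block $h$. Using $e^x\le1+2x$ on $[0,1]$ and conditioning successively,
$$\mathbb E\exp\Big(\sum_hX_{i,h}/R\Big)\le(1+2/G)^H\le e^2.$$
Since $N/R\ge k$, (8) fails with probability at most $Qe^{2-k}\le0.01$. Under (c2), the expected number of iterations in which a marked level is queried is at most $pT/G\le N/100$. Markov's inequality then gives the claim.

*Step 3: likelihood ratios.* Let $\Lambda_{i,t}$ be the product, over the first $t$ answers $Y$ of node $i$, of
$$\frac{1+\rho\theta_uY}{1+\rho\theta^h_uY},$$
where $u$ and $h$ are the vertex and the phase of that answer. Given the construction in Step 1, this is a martingale in the ideal game.

Only false queries change it. Each adds $-Z\log\frac{1+\rho}{1-\rho}$ to $\log\Lambda_{i,t}$, where $Z=\theta^h_uY$ has conditional mean $\rho$, and $\log\frac{1+\rho}{1-\rho}\le3\rho$. Apply Lemma 3.1, with $M=2$ and $\gamma=k$, to the variables $Z-\rho$ at the first $N$ false queries of each node, padded with zeros if there are fewer. Except with probability $2Qe^{-k}\le0.01$, every node satisfies
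$$|\log\Lambda_{i,t}|\le3\rho\big(\rho N+2\sqrt{2Nk}\big)\le a/2$$
as long as it has received at most $N$ false queries.

Let $\mathcal E$ be the event that the player loses and $|\log\Lambda_{i,t}|\le a/2$ for all $i$ and $t$. We have shown that $\mathcal E$ has probability at least $0.96$ in the ideal game.

*Step 4: the attack.* In the real game, normal nodes answer according to $\theta$. Make each node $i\in[w]$ Byzantine independently with probability $a$, and tell the Byzantines the construction in Step 1. Define
$$\tilde\Lambda_{i,t}=\frac{1-(1-a)\Lambda_{i,t}}a.$$
As long as its earlier values of $\Lambda_i$ are at most $e^{a/2}$, a Byzantine node $i$ answers $Y$ in iteration $t$ with probability
$$\frac{1+\rho\theta^h_uY}2\cdot\frac{\tilde\Lambda_{i,t}}{\tilde\Lambda_{i,t-1}}.$$
Afterwards it answers $+1$. The two probabilities are positive, because $\Lambda_{i,t}\le e^{a/2+3\rho}\le e^a<1/(1-a)$. They sum to one by the martingale property.

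Fix the construction and a transcript in $\mathcal E$, and average over the set of Byzantines. The ratio of the real to the ideal probability of this transcript is
$$\Lambda_{0,T}\prod_{i=1}^w\big((1-a)\Lambda_{i,T}+a\tilde\Lambda_{i,T}\big)=\Lambda_{0,T}\ge e^{-a/2}\ge0.97.$$
So the player loses the real game with probability at least $0.93$. By Markov's inequality, more than $\alpha w$ nodes are selected with probability at most $1/20$. In that event we corrupt no node instead. The player still loses with probability at least $0.88$. □

*Proof of Theorem 4.2.* One coordinate of the function will act as a clock. As the clock advances, a small well moves along the true path and carries GD into a deep hidden basin. Identical wells move at all the other vertices.

*Step 1: the function.* The integers $n$ and $D$ are fixed in Step 3. A point is a pair $(\zeta,\sigma)\in\mathbb R^{n+D}\times\mathbb R$. Let $e_j$ denote the basis vectors of $\mathbb R^{n+D}$, and let $\Pi$ be the projection onto the span of the last $D$ of them. A problem is indexed by a labeling $\theta$ and an index $\nu\in\{n+1,\dots,n+D\}$. Put
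$$\psi(\zeta)=-\tfrac14(1-\|\zeta\|^2)_+^2,\qquad P_u=3\sum_{j\le|u|}u_je_j,$$
so that $\nabla\psi(\zeta)=(1-\|\zeta\|^2)_+\zeta$. Let $\phi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put $\phi_j=\phi(\sigma/500-j)$.

*Stage $j$* is the range $500j\le\sigma\le500(j+1)$. For $|u|=j<n$, define
$$V_u^{\pm}=\psi(\zeta-P_u\mp3\phi_je_{j+1})+\phi_j\,\psi(\zeta-P_u\pm3e_{j+1}).$$
The first well moves to one child of $u$, while the second fades in at the other child. Let
$$V=\begin{cases}\psi(\zeta),&\sigma\le0,\\[2pt] \sum_{|u|=j}V_u^{\theta_u},&\text{in stage }j<n,\\[2pt] \sum_{|u|=n,\,u\ne u^*}\psi(\zeta-P_u)+\psi\big(\zeta-P_{u^*}-\sum_{j=n}^{2n-1}\phi_je_\nu\big),&\sigma\ge500n.\end{cases}$$
Let $\chi(t)=t^2/2$ for $|t|\le1$, and $\chi(t)=|t|-1/2$ otherwise. With $\sigma_*=1000n+1$, define
$$F=\chi(\sigma-\sigma_*)+V+W,\qquad W(\zeta)=\frac n{100}\,\psi\Big(\frac{2\Pi\zeta}n-2e_\nu\Big).$$
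The function $W$ is supported on the *basin* $\{\|\Pi\zeta-ne_\nu\|\le n/2\}$, and $\|\nabla W\|\le1/100$. The basins of different $\nu$ are disjoint.

Also let $E_u=(V_u^+-V_u^-)/2$ in stage $|u|$, and $E_u=0$ elsewhere. Its gradient is nonzero only in the interior of that stage, and only where the first $|u|$ coordinates of $\zeta$ have the signs $u$. So at any point, at most one $\nabla E_u$ is nonzero.

For each $\sigma$, the wells of $V$ have radius $1$, and their centers are at least $3$ apart. At the stage boundaries, the formulas for $V$ agree together with their gradients, because $\phi'(0)=\phi'(1)=0$. The same is true for $E_u$. Hence there is an absolute constant $L_0\ge1$ such that $F$ is $L_0$-smooth and $\|\nabla F\|,\|\nabla E_u\|\le L_0$.

We have $V\ge-1/4$, and all three terms of $F$ are minimal at $(P_{u^*}+ne_\nu,\sigma_*)$. Therefore
$$\min F=-\tfrac14-\tfrac n{400},\qquad F(0)-\min F\le1001n,\qquad F\ge\min F+\tfrac n{400}\ \text{ outside the basin.}\tag{9}$$

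*Step 2: inexact GD succeeds.* Run GD on $F$ from $0$, with step size $\eta=1/L_0$ and gradient errors of norm at most $1/100$. Let $\gamma(\sigma)$ be the center of the well that moves along the true path and then along $e_\nu$. Then $\|\gamma'\|\le1/100$.

Put $r=\zeta-\gamma(\sigma)$, which is initially zero. Suppose that $\|r\|\le1/4$. Then $V=\psi(\zeta-\gamma(\sigma))$ in a neighborhood of the current point, so $|\partial_\sigma V|\le1/400$. The next iterate satisfies
$$\sigma^+=\sigma-\eta\big(\chi'(\sigma-\sigma_*)+\iota\big),\qquad|\iota|\le1/50,$$
$$\|r^+\|\le\Big(1-\frac{15}{16}\eta\Big)\|r\|+\eta\Big(\frac1{100}+\frac1{100}+\frac{1.02}{100}\Big)\le\frac14.$$
The three small terms come from $\nabla W$, the gradient error, and the motion of $\gamma$. By induction, $\|r\|\le1/4$ at all steps.

While $|\sigma-\sigma_*|>1$, this distance falls by at least $0.98\eta$ per step. Once it is at most $1$, it stays at most $1$. So after any number of steps that is at least $1100L_0n$, we have $|\sigma-\sigma_*|\le1$ and $\gamma(\sigma)=P_{u^*}+ne_\nu$. Since $\psi(\zeta)+1/4\le\|\zeta\|^2/2$, the iterate then satisfies
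$$F\le\min F+1.\tag{10}$$

*Step 3: scaling and noise.* Set
$$n=\Big\lfloor\frac K{10^8L_0}\Big\rfloor,\quad Q=\lceil4wT^*\rceil,\quad D=100Q,\quad \rho=\min\Big\{1,\frac{200L_0\tau}v\Big\},\quad \mu=\frac{100L_0\tau}L.$$
A sample $s$ consists of independent signs $s_u$ with means $\rho\theta_u$. Define
$$F_s=F+\sum_u(s_u/\rho-\theta_u)E_u,\qquad f_s(x)=\frac{10^4L_0\tau^2}L\,F_s(x/\mu).$$
Then $\nabla f(x)=100\tau\nabla F(x/\mu)$, and $f$ is $L$-smooth. The noise is zero if $\rho=1$, and otherwise has norm at most $200L_0\tau/\rho=v$. This gives (1) and the bound on $\|\nabla f_s\|$. The bound on $f(0)-\min f$ follows from (9).

A $\tau$-accurate run of GD on $f$ is a rescaling of a run in Step 2. Since $K\ge1100L_0n$, (10) proves (i).

*Step 4: reduction to the game.* Obtain $\bar F$ from $F-\sum_u\theta_uE_u$ by deleting $W$ and keeping the last well fixed at $P_{u^*}$ for $\sigma\ge500n$. Then $\bar F$ does not depend on $(\theta,\nu)$. Call a point *revealing* if it lies in the basin, or if the signs of its first $n$ coordinates form $u^*$, with $\operatorname{sign}(0)=1$. At any other point,
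$$\nabla F_s=\nabla\bar F+(s_u/\rho)\nabla E_u.$$
Here $u$ is the vertex with $\nabla E_u\ne0$ at that point, or the root if there is none.

Given an algorithm, we build a player that simulates it in the rescaled coordinates. For each query point, the player assigns the vertex $u$. On receiving a sign $Y$, it returns $\nabla\bar F+(Y/\rho)\nabla E_u$ to the algorithm. Its final list consists of the sign patterns of all the query points and of the output.

We have $n=\Theta(K)$, $v/\tau\le200L_0/\rho$ and $k=O(\log(2wT^*))$. So, for small enough $c$ and large enough $C'$, the hypotheses of the theorem imply those of Lemma 4.3, including one of (a), (b) and (c). Draw the labels and the attack from that lemma, and draw $\nu$ uniformly and independently. In the optimization problem, let the Byzantines convert their signs into vectors by the same formula as the player.

The real and simulated executions can be coupled so that they agree up to and including the choice of the first revealing point. The simulation produces at most $Q$ points, and these are independent of $\nu$. So it produces a revealing point with probability at most $1/3+Q/D<2/5$. Otherwise, the real output lies outside the basin, and (9) gives $f(\hat x)\ge\min f+cK\tau^2/L$. Averaging over $(\theta,\nu)$ proves (ii).

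The last assertion follows from (i) and (ii), because $K\ge C'\log2>2C/c$. □

### 4.3. Nonconvex learning

We now express the two theorems in the parameters of [1]. Let $f$ be $L$-smooth with $f(x_0)-\inf f\le\Delta$. For $0<\epsilon\le L\Delta$, put $\tau=\sqrt{\epsilon/2}$ and $K=\lceil4L\Delta/\epsilon\rceil$. Let $f_{GD}$ be the supremum of $f(x_K)$ over all $\tau$-accurate runs of GD. This is the loss that inexact GD is guaranteed to reach on this particular function.

**Corollary.** *Assume (1). Let $\alpha<1/2$, or let $\alpha$ be bounded away from $1$ and let the FC have a trusted gradient. With probability at least $1-\delta$, Algorithm 1 applied to GD achieves*
$$f(x_K)\le f_{GD}\qquad\text{and}\qquad\frac1K\sum_{k<K}\|\nabla f(x_k)\|^2\le\epsilon$$
*within*
$$\tilde O\Big(\frac{L\Delta}\epsilon+\frac{L\Delta v^2}{w\epsilon^2}+\frac{\alpha^2v^2\sqrt{L\Delta}}{\epsilon^{3/2}}+\frac{\alpha^2L\Delta v^2}{p\,\epsilon^2}\Big)\tag{11}$$
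*iterations. Conversely, suppose that $K\ge C'\log(2wT^*)$. Any algorithm that achieves $f(\hat x)\le f_{GD}+c\Delta$ with probability $1/2$, on all such problems in all dimensions and under all attacks, needs this many iterations up to logarithmic factors.*

*Proof.* The expression in (11) is of order $T^*$. By smoothness,
$$f(x_{k+1})\le f(x_k)-\frac{\|\nabla f(x_k)\|^2-\tau^2}{2L}.$$
Summing over $k$ bounds the average squared gradient norm by $2L\Delta/K+\tau^2\le\epsilon$. Theorem 4.1 now gives the first claim.

For the converse, the problems of Theorem 4.2 have initial gap at most $K\tau^2/(4L)\le\Delta$. By (i) and $K>2C/c$, they satisfy $f_{GD}<\min f+cK\tau^2/(2L)$. Since $K\tau^2/(2L)\ge\Delta$, the event in (ii) implies $f(\hat x)>f_{GD}+c\Delta$. □

For $p=1$, the noise terms of (11) are those of the rate in [1]. For $p\ge\sqrt K$, the Byzantine term falls from $\alpha^2/\epsilon^2$ to $\alpha^2/\epsilon^{3/2}$. Up to logarithms, the speedup is then linear for $w\le\min\{v^2/\epsilon,\sqrt K/\alpha^2\}$, whereas with broadcast it stops by $w=1/\alpha^2$. The lower bound concerns the loss. We do not claim that (11) is optimal for the weaker task of finding an arbitrary stationary point.

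## 5. CONCLUSION

For bounded noise and a fixed set of Byzantines, we determined up to logarithmic factors the dimension-free cost of answering $K$ adaptive gradient queries accurately. The Byzantine part of the cost grows like $K$ if the FC broadcasts, and like $\sqrt K$ if it may address the nodes separately. A trusted gradient does not change this order when $\alpha<1/2$, but it extends the result to every fixed $\alpha<1$. Open questions include the optimal dependence on $1-\alpha$ as $\alpha\to1$, the exact logarithmic factors, and the corresponding law for noise that has only bounded variance.
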